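# Learning Sums of Ridge Functions with Unknown Activations Based on Higher Order Cumulants

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection pursuit regression fits a sum of $k$ ridge functions whose directions and activations are both unknown. It is difficult because the directions can be arbitrarily close and different activations can cancel. We show that joint cumulants of a single order recover the total Hermite coefficient of each cluster of directions, whatever the activations are. For Gaussian inputs, this reduces the problem to an inequality in one variable. For every class of regular activations, that inequality is necessary and sufficient for statistical query learning with polynomial complexity at every fixed width. The resulting algorithm runs in time $(dk/\varepsilon)^{O(k)}$ for GELU, probit and threshold units with arbitrary biases, and for unknown splines with a fixed degree and number of knots. The exponent is optimal up to a constant factor for statistical query algorithms. At fixed width, the time is polynomial for sigmoid, SiLU and every other activation definable in an o-minimal structure.

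## 1 Introduction

Recovering a regression function from a few linear projections is a basic task in statistics and machine learning. The projection pursuit model (Friedman and Stuetzle 1981) is

$$F(x)=\sum_{r=1}^k g_r(w_r\cdot x),\qquad x\in\mathbb R^d,\quad |w_r|=1. \tag{1}$$

It contains all one-hidden-layer networks, since the *profile* $g_r$ absorbs the activation, bias, scale and output weight of a unit. We ask when $F$ can be learned from Gaussian examples in time polynomial in $d$ and $1/\varepsilon$, for fixed $k$.

Several kinds of methods are available. Tensor decomposition allows biases but needs non-degenerate directions (Janzamin, Sedghi, and Anandkumar 2015; Awasthi, Tang, and Vijayaraghavan 2021). The gradient method of Oko et al. (2024) allows different profiles but needs nearly orthogonal directions. Methods for multi-index models have a cost exponential in $1/\varepsilon$ (S. Chen, Klivans, and Meka 2021; Diakonikolas et al. 2025), or constants that depend on the link function and hence on the angles between directions (Damian, Lee, and Bruna 2025).

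Arbitrary directions have been handled for bias-free ReLU units (S. Chen et al. 2023; S. Chen and Narayanan 2024). Diakonikolas and Kane (2024) obtain time $(dk/\varepsilon)^{O(k)}$, and remark that their technique should extend to one known activation shared by all units. Recent ReLU algorithms are faster when all or most output weights are positive (Diakonikolas et al. 2026; Zheng 2026; arXiv:2612.46329). To our knowledge, it has remained open which classes of profiles can be learned with no condition on the directions.

Two questions have to be answered: 1) How can units be separated when their profiles are unknown and their directions nearly coincide? 2) When do finitely many cumulants control the prediction error at a polynomial rate?

For the first question, we use an idea from causal discovery. W. Chen et al. (2024) observed that the joint cumulants of one fixed order form a short exponential sum. The unknown source distributions enter only through its weights, so the sources can be eliminated one at a time. In model (1), the cumulant tensor of the label with $m$ copies of the input is proportional to

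$$\sum_{r=1}^k \hat g_r(m)\,w_r^{\otimes m}, \tag{2}$$

where $\hat g_r(m)$ is a Hermite coefficient. Unknown profiles thus play the role of unknown source distributions. We make the elimination stable by applying it to whole clusters of directions.

For the second question, this elimination leaves a condition on sums of profiles in one variable. We prove that the condition characterizes polynomial learnability by statistical queries, and we verify it by counting sign changes.

## 2 Preliminary

### 2.1 Projection Pursuit Model

We observe independent copies of $(X,Y)$ with

$$X\sim N(0,I_d),\qquad \mathbb E[Y\mid X]=F(X),\qquad (\mathbb E Y^4)^{1/4}\le B,$$

where $B\ge1$ and $F$ has the form (1). The noise may depend on $X$. The goal is to output $\hat F$ with $\|\hat F-F\|\le\varepsilon<1$, with probability at least $2/3$. Here $\|\cdot\|$ is the Gaussian $L^2$ norm for functions and the Frobenius norm for tensors.

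**Definition 2.1 (Regular class).** A profile $g$ is *regular* if, for all $t$ and all unit vectors $w,w'$,

$$|g(t)-g(0)|\le 1+|t|,\qquad \mathbb E\big(g(w\cdot X)-g(w'\cdot X)\big)^2\le 2|w-w'|. \tag{3}$$

A *regular class* $\mathcal S$ is a set of regular profiles that contains $0$ and is closed under $g\mapsto-g$ and $g(t)\mapsto g(-t)$. We write $\mathcal S_n$ for the set of sums of $n$ members of $\mathcal S$. The *width-$k$ problem* is the problem above with all $g_r\in\mathcal S$.

Every 1-Lipschitz function is regular, and so is every function of total variation at most 1 (Appendix A.1). Profiles that are $\Lambda$ times larger are handled by dividing $Y$ and $\varepsilon$ by $\Lambda$.

A *statistical query* (SQ) learner of complexity $K$ makes at most $K$ adaptive queries $\psi(x,y)\in[-1,1]$. It receives each $\mathbb E\psi(X,Y)$ up to an adversarial error $1/K$ (Kearns 1998). Running times count real arithmetic operations, with singular value decomposition at polynomial cost.

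### 2.2 Cumulants

Let $h_m$ be the orthonormal Hermite polynomials, and let $\hat g(m)=\langle g,h_m\rangle$. We write $f_{[a,b]}$, $f_{\le b}$ and $f_{\ge a}$ for the projections of $f$ onto the indicated Hermite degrees.

Let $H_m(x)$ be the symmetric tensor satisfying $\langle H_m(x),w^{\otimes m}\rangle=h_m(w\cdot x)$ for unit $w$, and put $T_m(f)=\mathbb E[f(X)H_m(X)]$. Then $\|f_{[a,b]}\|^2=\sum_{m=a}^b\|T_m(f)\|^2$, and $T_m(F)$ is the tensor (2).

The joint cumulants that contain $Y$ exactly once have generating function $\mathbb E[Ye^{t\cdot X-|t|^2/2}]$. Hence

$$\mathrm{Cum}(Y,u_1\cdot X,\dots,u_m\cdot X)=\sqrt{m!}\,\langle T_m(F),u_1\otimes\cdots\otimes u_m\rangle .$$

## 3 Intuition

Take two units in the plane, with $w_r=(\alpha_r,\beta_r)$ and slopes $\theta_r=\beta_r/\alpha_r$. Let $\mathcal C_{i,j}$ be the joint cumulant of $Y$, $i$ copies of $X_1$ and $j$ copies of $X_2$. Then

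$$\mathcal C_{m-j,j}=\sqrt{m!}\,\big(\hat g_1(m)\alpha_1^m\theta_1^j+\hat g_2(m)\alpha_2^m\theta_2^j\big).$$

If $g_r=c_r\sigma$ for a common $\sigma$, one can divide by $\hat\sigma(m)$ and compare different orders $m$. The analyses for bias-free ReLU units proceed this way. With different profiles, the weights change with $m$ in an unknown manner.

Following W. Chen et al. (2024), we fix $m$ and vary $j$. The weights then stay the same, and one unit can be eliminated:

$$\sqrt{m!}\;\hat g_1(m)\,\alpha_1^m=\frac{\theta_2\,\mathcal C_{m,0}-\mathcal C_{m-1,1}}{\theta_2-\theta_1}. \tag{4}$$

This formula is unstable when the slopes are close. In that case, however, prediction only requires the merged profile $g_1+g_2$. We will recover its coefficients *exactly*, dividing only by distances between different clusters.

Exactness matters because replacing a cluster by one direction creates an error much larger than the cumulants we need to detect. We therefore isolate the merged profile first, apply a univariate inequality to it, and move the directions last.

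## 4 Proposed Method

### 4.1 Parameters Estimation

The following theorem extends (4) to clusters. It assumes nothing about the profiles beyond square integrability.

**Theorem 4.1.** *Let $G(x)=\sum_{r=1}^n g_r(w_r\cdot x)$ with unit $w_r$ and square integrable $g_r$. Let $C\subseteq\{1,\dots,n\}$ and $0<\gamma\le1$. Suppose that each $w_r$ with $r\in C$ is at distance at least $\gamma$ from $w_s$ for all $s\notin C$, and from $-w_s$ for all $s$. Then, for every $m\ge2n$, there is a tensor $A$, depending only on $m$, $C$ and the directions, such that*

$$\sum_{r\in C}\hat g_r(m)=\langle A,T_m(G)\rangle,\qquad \|A\|\le 2n^{m/4}(3/\gamma)^{2n}.$$

Distances inside $C$ do not appear in the bound. Some low orders must be excluded, because ridge decompositions are unique only up to polynomials (Diaconis and Shahshahani 1984).

The closest earlier construction is the cluster-isolating polynomial of S. Chen and Narayanan (2024). It has degree $O(k^2)$ and combines tensors of different orders, which uses the common activation. Ours has linear degree and acts within one order.

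### 4.2 Identifiability

Theorem 4.1 gives access to a window of Hermite coefficients of each merged profile. The next definition measures how long this window must be.

**Definition 4.2 (Detection order).** For a regular class $\mathcal S$, let $M^*(n)$ be the least integer $M\ge2n$ such that, for all $g\in\mathcal S_n$ and $0<\eta\le1$,

$$\|g_{\ge2n}\|\ge\eta\quad\Longrightarrow\quad\|g_{[2n,M]}\|\ge(\eta/M)^M. \tag{5}$$

Set $M^*(n)=\infty$ if there is no such integer.

If (5) holds for $M$, it holds for all larger integers. The condition involves only functions of one variable, but it controls every configuration of directions in every dimension.

**Theorem 4.3.** *Let $G$ be a sum of $n$ ridge functions with profiles in a regular class $\mathcal S$. Let $M\ge M^*(n)$ be an integer and $0<\varepsilon\le1$. If $\|G_{\le M}\|\le(\varepsilon/M)^{12M}$, then $\|G\|\le\varepsilon$.*

Applied to a difference of two models, this says that finitely many cumulants identify the regression function with a polynomial modulus.

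We say that $f$ has *at most $N$ sign changes* if there are no $N+2$ increasing points at which its values are nonzero and alternate in sign. The following criterion adapts the sign-matching argument used for Gaussian mixtures by Kalai, Moitra, and Valiant (2010).

**Theorem 4.4.** *Let $\mathcal S$ be a regular class and $N\ge2n$. Suppose that, for every $g\in\mathcal S_n$ and every polynomial $p$ of degree less than $2n$, the function $g-p$ has at most $N$ sign changes after modification on a null set. Then $M^*(n)\le16N$.*

### 4.3 Learning Algorithm

The procedure is essentially that of Diakonikolas and Kane (2024); the guarantee is new. Its inputs are $k$, $B$, $\varepsilon$ and an integer $M\ge M^*(2k)$. It uses no other information about the profiles.

1) Estimate $T_1(F),\dots,T_M(F)$ with total Frobenius error at most $\delta=(\varepsilon/(4M))^{13M}$.

2) Flatten each estimate into a matrix with $d$ rows, and concatenate these matrices. Let $P$ project onto the top $\min(k,d)$ left singular vectors.

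3) Put $D=\lceil9(4k/\varepsilon)^4\rceil$ and $\bar Y=Y\mathbf 1\{|Y|\le4B^2/\varepsilon\}$. On fresh samples, estimate the Hermite coefficients of $\bar Y$ of degree at most $D$ in the variables $PX$, with total error at most $\varepsilon/4$.

4) Output the polynomial with these coefficients.

**Theorem 4.5.** *For every regular class and every integer $M\ge M^*(2k)$, this procedure solves the width-$k$ problem with $B^{O(1)}(dM/\varepsilon)^{O(M)}$ samples and time. It has an SQ implementation whose complexity satisfies the same bound.*

The detection order also yields lower bounds.

**Theorem 4.6.** *Let $\mathcal S$ be a regular class.*

*(a) Suppose that some member of $\mathcal S$ is not almost everywhere a polynomial, and let $k\ge60$. There is $\varepsilon>0$ such that, for all large $d$ and $B=2d$, the width-$k$ problem has SQ complexity at least $d^{k/50}$.*

*(b) Suppose that an integer $M$ satisfies $27n^3\le M<M^*(n)$. There are $d\ge M^2$ and $\varepsilon\in(0,1)$ such that, with $B=2d$, the width-$6n^2$ problem has SQ complexity at least $(dB/\varepsilon)^{M/60}$.*

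Theorems 4.5 and 4.6 together give the characterization.

**Theorem 4.7.** *Let $\mathcal S$ be a regular class. The width-$k$ problem has SQ complexity polynomial in $d$, $B$ and $1/\varepsilon$ for every fixed $k$ if and only if $M^*(n)<\infty$ for every $n$. In that case it is also solvable from samples in polynomial time.*

## 5 Applications

We evaluate the detection order in six cases. In each, $\mathcal S$ consists of the regular profiles of the stated form.

[Case 1]: Piecewise polynomials of degree at most $\ell$ with at most $J\ge1$ knots. The coefficients and knots are unknown, and jumps are allowed.

[Case 2]: Profiles $c\,\sigma(at+b)$, where $\sigma$ is the normal distribution function $\Phi$, the GELU $t\Phi(t)$, or a Gaussian bump.

[Case 3]: Profiles $c\,\sigma(at+b)$, where $\sigma$ is the logistic sigmoid, tanh or SiLU.

[Case 4]: Profiles $c\,\sigma(at+b)$, where $\sigma$ is a fixed function definable in an o-minimal expansion of the real field. Examples are softplus, ELU and Mish.

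[Case 5]: Profiles in any finite-dimensional linear space closed under reflection.

[Case 6]: All monotone 1-Lipschitz functions.

In Cases 2 and 3, regularity holds if $|c|\le1/2$ for the bounded activations, and if $|ca|\le1/2$ for GELU and SiLU. Thus the biases and the sharpness of the units are unrestricted.

**Theorem 5.1.** *The following bounds hold. Factors $B^{O(1)}$ are omitted from the running times, and $\ell,J$ are fixed in the last column.*

| Case | $M^*(n)$ | Width-$k$ problem |
|---|---|---|
| 1 | $O(nJ(\ell+1))$ | time $(dk/\varepsilon)^{O(k)}$ |
| 2 | $O(n)$ | time $(dk/\varepsilon)^{O(k)}$ |
| 3 | $O(n2^n)$ | time $(2d/\varepsilon)^{2^{O(k)}}$ |
| 4, 5 | finite | polynomial time for fixed $k$ |
| 6 | $M^*(1)=\infty$ | no polynomial SQ learner for $k=6$ |

By Theorem 4.6(a), the exponent $O(k)$ in Cases 1 and 2 is optimal for SQ learners, up to a constant factor. Case 5 includes networks whose units share any one regular activation, with no condition on its Hermite spectrum.

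## 6 Discussion and Conclusion

We have characterized the regular classes for which Gaussian projection pursuit has polynomial SQ complexity at every fixed width. Elimination within one cumulant order handles the geometry of the directions. Whether learning is polynomial then depends only on how profiles can cancel along a single line.

The results have several limits. The learner outputs a polynomial rather than a network, and its cost depends on the scale of the individual profiles. The lower bounds concern SQ learners and use noisy labels. The converse passes from $n$ profiles to width $6n^2$, so it does not determine the exponent at each width for every class. We also do not know whether the exponential dependence on $n$ in Case 3 is necessary.

# Appendix

## A Proofs

Throughout, $Z$ is standard normal. We use $\|Z\|_p\le\sqrt p$ for $p\ge1$.

### A.1 Regular Profiles

For a 1-Lipschitz profile, the expectation in (3) is at most $|w-w'|^2\le2|w-w'|$.

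For a threshold at $b$, write $w\cdot X=U+V$ and $w'\cdot X=U-V$, where $U,V$ are independent centered Gaussians. The expectation is at most

$$\Pr(|U-b|\le|V|)\le\Pr(|U|\le|V|)=\angle(w,w')/\pi\le|w-w'|/2.$$

A function of total variation at most 1 is, almost everywhere, a constant plus a signed mixture of thresholds of total mass at most 1. Minkowski's inequality gives the second condition in (3). The first is immediate in both cases.

For any regular $g$, take $w\cdot w'=\rho=1-1/D$ in (3). This gives $\sum_m\hat g(m)^2(1-\rho^m)\le\sqrt{2/D}$. Since $1-\rho^m\ge1-1/e$ for $m>D$,

$$\|g_{>D}\|^2\le3/\sqrt D. \tag{6}$$

### A.2 Proof of Theorem 4.1

For a polynomial $Q(w)=\sum_j\langle A_j,w^{\otimes j}\rangle$ with symmetric $A_j$, put $\|Q\|_*=\sum_j\|A_j\|$. This norm is submultiplicative, because symmetrization does not increase the Frobenius norm.

Let $E_1=\{w_r:r\in C\}$ and $E_0=\{w_s:s\notin C\}\cup\{-w_1,\dots,-w_n\}$. These sets are at distance at least $\gamma$. We claim that every nonempty $S\subseteq E_0\cup E_1$ admits a polynomial $Q_S$ that equals 1 on $S\cap E_1$, equals 0 on $S\cap E_0$, and satisfies

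$$\deg Q_S\le|S|-1,\qquad\|Q_S\|_*\le(3/\gamma)^{|S|-1}.$$

We use induction on $|S|$, in the manner of Neville's interpolation scheme. If $S$ lies in one of the two sets, take a constant. Otherwise choose $a\in S\cap E_1$ and $b\in S\cap E_0$, and define

$$\lambda(w)=\frac12+\frac{w\cdot(a-b)}{|a-b|^2},\qquad Q_S=\lambda\,Q_{S\setminus\{b\}}+(1-\lambda)\,Q_{S\setminus\{a\}}.$$

Since $a,b$ are unit vectors, $\lambda(a)=1$ and $\lambda(b)=0$. Hence $Q_S$ is correct at $a$ and $b$. At every other point of $S$, both smaller polynomials have the correct value, so $Q_S$ does too. Finally,

$$\|\lambda\|_*+\|1-\lambda\|_*\le1+2/\gamma\le3/\gamma.$$

This proves the claim.

Take $Q=Q_{E_0\cup E_1}$, with coefficients $A_j$ for $j<2n$. Let $\Pi$ be the orthogonal projector onto the span of the directions, so that $\|\Pi\|\le\sqrt n$ and $\langle\Pi,w_r^{\otimes2}\rangle=1$. Define

$$A=2\sum_{j<2n,\ j\equiv m\ (\mathrm{mod}\ 2)}A_j\otimes\Pi^{\otimes(m-j)/2}.$$

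Then $\|A\|\le2n^{m/4}\|Q\|_*$, and

$$\langle A,w_r^{\otimes m}\rangle=Q(w_r)+(-1)^mQ(-w_r)=\mathbf 1\{r\in C\}.$$

Pairing $A$ with $T_m(G)=\sum_r\hat g_r(m)w_r^{\otimes m}$ completes the proof. ∎

### A.3 Proof of Theorem 4.3

Put $\gamma=\varepsilon^2/(32n^3)$, $\eta=\varepsilon/(4n)$ and $y=\varepsilon/M\le1/2$. Since $2n\le M$,

$$\gamma/3\ge y^7,\qquad 2n^{M/4}\le y^{-M},\qquad \eta/M\ge y^3. \tag{7}$$

1) *Forming clusters.* Join $r$ and $s$ if $\min(|w_r-w_s|,|w_r+w_s|)<\gamma$. For each connected component $C$, choose one of its directions as $u_C$. Replacing $(w_r,g_r(t))$ by $(-w_r,g_r(-t))$ where necessary, we may assume that $|w_r-u_C|\le n\gamma$ for $r\in C$.

For $r,s\in C$ we then have $|w_r+w_s|\ge2-2n\gamma\ge\gamma$. Thus every component satisfies the hypothesis of Theorem 4.1.

2) *Isolating merged profiles.* Let $g_C=\sum_{r\in C}g_r\in\mathcal S_n$. Apply Theorem 4.1 for each $m\in[2n,M]$, and sum the squares. By (7),

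$$\|(g_C)_{[2n,M]}\|\le y^{-8M}\|G_{\le M}\|\le y^{4M}<(\eta/M)^M.$$

Condition (5) now gives $\|(g_C)_{\ge2n}\|<\eta$.

3) *Moving directions.* Let $\tilde G(x)=\sum_Cg_C(u_C\cdot x)$. By (3), $\|G-\tilde G\|\le n\sqrt{2n\gamma}=\varepsilon/4$. Hermite projection acts on a ridge function through its profile, so $\|\tilde G_{\ge2n}\|\le n\eta=\varepsilon/4$. Therefore

$$\|G\|\le\|G_{<2n}\|+\|\tilde G_{\ge2n}\|+\|G-\tilde G\|\le y^{12M}+\varepsilon/2\le\varepsilon.\qquad∎$$

### A.4 Proof of Theorem 4.4

Let $g\in\mathcal S_n$ and $f=g_{\ge2n}$, and suppose that $a=\|f\|\ge\eta$. Since $f$ is orthogonal to all polynomials of degree less than $2n$,

$$a^2=\langle f,g-g(0)\rangle\le n\,\mathbb E\big[|f(Z)|(1+|Z|)\big]. \tag{8}$$

By hypothesis, there are at most $N$ points $t_i$ such that $fq$ has one sign almost everywhere, where

$$q(t)=\prod_i\frac{t-t_i}{1+|t_i|}.$$

We have $|q(t)|\le(1+|t|)^N$, so $\|q\|\le(1+\sqrt{2N})^N$.

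Put $\beta=(\eta/(6n))^4/(N+1)$. Let $\Omega$ be the event that $|Z|>1/\beta$ or that $|Z-t_i|\le\beta$ for some $i$. Then $\Pr(\Omega)\le(N+1)\beta$. By Hölder's inequality and $\|1+|Z|\|_4\le3$, the contribution of $\Omega$ to the right side of (8) is at most

$$3na\Pr(\Omega)^{1/4}\le a\eta/2\le a^2/2.$$

Outside $\Omega$, we have $1+|Z|\le2/\beta$ and

$$\frac{|Z-t_i|}{1+|t_i|}\ge\frac{|Z-t_i|}{1+1/\beta+|Z-t_i|}\ge\frac{\beta^2}{3}.$$

Hence (8) gives

$$|\langle f,q\rangle|=\mathbb E|fq|\ge\frac{\eta^2\beta}{4n}\Big(\frac{\beta^2}{3}\Big)^N.$$

Put $y=\eta/(3N)$. Since $N\ge2n\ge2$, we have $\beta\ge y^5$, $\eta^2/(4n)\ge y^2$ and $3(1+\sqrt{2N})\le y^{-2}$. As $\deg q\le N$,

$$\|g_{[2n,N]}\|\ge\frac{|\langle f,q\rangle|}{\|q\|}\ge y^{12N+7}\ge\Big(\frac{\eta}{16N}\Big)^{16N}.$$

Thus (5) holds with $M=16N$. ∎

### A.5 Proof of Theorem 4.5

1) *The subspace.* Let $W$ be the concatenation of the exact flattened tensors, and let $\hat W$ be its estimate. By (2), $W$ has rank at most $k$. The Eckart–Young theorem gives $\|(I-P)\hat W\|\le\|\hat W-W\|\le\delta$. Hence $\|(I-P)W\|\le2\delta$.

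Let $F^P=\mathbb E[F\mid PX]$, so that $T_m(F^P)=P^{\otimes m}T_m(F)$. The projector $I-P^{\otimes m}$ is dominated by the sum of the $m$ projectors that apply $I-P$ to one tensor index. Since $T_m(F)$ is symmetric,

$$\|(F-F^P)_{\le M}\|\le2\sqrt M\,\delta.$$

On $\mathbb R^{2d}$, define

$$G(x,x')=F(x)-F\big(Px+(I-P)x'\big).$$

This is a sum of $2k$ ridge functions with profiles $\pm g_r\in\mathcal S$. Their directions are the unit vectors $(w_r,0)$ and $(Pw_r,(I-P)w_r)$.

For Gaussian $(X,X')$, the two arguments of $F$ are independent and identically distributed given $PX$. Thus $\|G\|^2=2\|F-F^P\|^2$. Both substitutions preserve Hermite degree, so the same identity for $F_{\le M}$ gives

$$\|G_{\le M}\|=\sqrt2\,\|(F-F^P)_{\le M}\|\le3\sqrt M\,\delta\le(\varepsilon/(4M))^{12M}.$$

Theorem 4.3, with $n=2k$, yields $\|F-F^P\|\le\varepsilon/4$.

2) *The regression.* By (6),

$$\|(F^P)_{>D}\|\le\|F_{>D}\|\le k\sqrt3\,D^{-1/4}\le\varepsilon/4.$$

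The orthogonal projection of $Y$ onto polynomials of degree at most $D$ in $PX$ is $(F^P)_{\le D}$. With $R=4B^2/\varepsilon$, we have $\mathbb E(Y-\bar Y)^2\le B^4/R^2=\varepsilon^2/16$. So replacing $Y$ by $\bar Y$ moves this projection by at most $\varepsilon/4$. Estimation adds at most $\varepsilon/4$, and the total error is at most $\varepsilon$.

3) *The cost.* Step 1 requires at most $(d+1)^M$ means $\mathbb E[Yh_\alpha(X)]$, where $h_\alpha$ is an orthonormal multivariate Hermite polynomial. Hypercontractivity gives $\|h_\alpha\|_4\le3^{M/2}$, so each variable has second moment at most $3^MB^2$. Step 3 requires at most $(D+1)^k$ means, of variables with second moment at most $R^2$.

Recall that $4k\le M$. By Markov's inequality for the total squared error, empirical means from $B^4(dM/\varepsilon)^{O(M)}$ samples achieve both accuracies with probability at least $0.9$. All other operations have the stated cost.

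For the SQ implementation, consider a variable with second moment at most $s^2$. Truncation at $s^2/\xi$ changes its mean by at most $\xi$. After rescaling to $[-1,1]$, one query of tolerance $\xi^2/s^2$ estimates the original mean within $2\xi$. Apply this to each of the means above. ∎

### A.6 Proof of Theorem 4.6

We use the alternating planar construction of Diakonikolas et al. (2020), together with the standard reduction of queries on binary labels to correlations (Bshouty and Feldman 2002).

**Lemma A.1.** *Let $F_0$ be a width-$k$ model on $\mathbb R^2$ with $F_0(0)=0$. Suppose that $M\ge27$, $0<\varepsilon<1$, and*

$$d\ge\big(4(k+M)/\varepsilon\big)^2,\qquad\|F_0\|\ge3\varepsilon,\qquad\|(F_0)_{\le M}\|\le k\,d^{-M/8}.$$

*Then the width-$k$ problem in dimension $d$, with $B=2d$, has SQ complexity at least $d^{M/20}$.*

*Proof.* Each of $4k$, $4M$ and $1/\varepsilon$ is at most $\sqrt d$. By (3), $\|F_0\|\le2k$ and $\|F_0\|_p\le k(1+\sqrt p)$.

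1) *Correlations.* Let $U$ be a uniformly random $d\times2$ matrix with orthonormal columns. Put $F_U(x)=F_0(U^\top x)$ and $R_U=(F_U)_{>M}$. For an independent copy $U'$, let $\mu\le1$ be the operator norm of $U^\top U'$. The Hermite expansion gives

$$|\langle R_U,R_{U'}\rangle|\le4k^2\mu^M.$$

Each entry of $U^\top U'$ is distributed as a coordinate of a random unit vector, so its $2M$-th moment is at most $(2M-1)!!/d^M\le(M/d)^M$. Since $\mu$ is at most twice the largest absolute entry, $\mathbb E\mu^{2M}\le4(4M/d)^M$.

For any fixed $q$ with $\|q\|\le1$, Cauchy–Schwarz gives

$$\mathbb E\langle q,R_U\rangle^2=\langle q\otimes q,\mathbb E[R_U\otimes R_U]\rangle\le\big(\mathbb E\langle R_U,R_{U'}\rangle^2\big)^{1/2}\le8k^2d^{-M/4}.$$

Adding the low-degree part, we obtain

$$\mathbb E_U|\langle q,F_U\rangle|\le4k\,d^{-M/8}\le d^{1/2-M/8}. \tag{9}$$

2) *Labels.* If $|F_U(X)|\le d$, let $Y=\pm d$ with probabilities $(1\pm F_U(X)/d)/2$. Otherwise let $Y=F_U(X)$. Then $\mathbb E[Y\mid X]=F_U(X)$ and $\|Y\|_4\le d+3k\le2d$.

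For a query $\psi$, put $\psi_\pm(x)=(\psi(x,d)\pm\psi(x,-d))/2$. The conditional mean of $\psi$ equals $\psi_++\psi_-F_U/d$ where $|F_U|\le d$. Elsewhere it differs from this expression by at most $3|F_U/d|^M$. Since $\|F_U\|_M\le d^{3/4}/4$, the mean of this discrepancy is at most $d^{-M/4}$. By (9),

$$\mathbb E_U\big|\mathbb E\psi(X,Y)-\mathbb E\psi_+(X)\big|\le d^{-1/2-M/8}+d^{-M/4}\le d^{-M/8}.$$

3) *The oracle.* Fix the random choices of a learner of complexity $K$, and answer each query by $\mathbb E\psi_+(X)$. The resulting queries and output $f$ do not depend on $U$. By Markov's inequality and a union bound, all these answers are valid except with probability $K^2d^{-M/8}$.

If $\|f-F_U\|\le\varepsilon$, then $f\ne0$ and $\langle f/\|f\|,F_U\rangle\ge\|F_U\|-2\varepsilon\ge\varepsilon$. By (9), this has probability at most $d^{1-M/8}\le1/6$. Averaging over the learner's random choices, success probability $2/3$ requires $K^2d^{-M/8}\ge1/2$. This implies $K\ge d^{M/20}$. ∎

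For $g\in\mathcal S_n$ and $L\ge2$, define

$$F_0(z)=\sum_{j=0}^{2L-1}(-1)^jg(v_j\cdot z),\qquad v_j=\big(\cos(\pi j/L),\ \sin(\pi j/L)\big).$$

This model has width $2Ln$ and satisfies $F_0(0)=0$. By (2),

$$\|T_m(F_0)\|^2=2L\,s_m\,\hat g(m)^2,\qquad s_m=\sum_{j=0}^{2L-1}(-1)^j\cos^m(\pi j/L).$$

Let $S_m$ be a sum of $m$ independent uniform signs. Since $\cos^m\theta=\mathbb Ee^{i\theta S_m}$, we have $s_m=2L\Pr(S_m\equiv L\bmod2L)$. Thus $s_m=0$ for $m<L$, and $s_m>0$ when $m\ge L$ has the parity of $L$.

If in addition $m\ge L^3$, separating the terms $j=0$ and $j=L$ gives

$$s_m\ge2-2L\,e^{-\pi^2m/(2L^2)}\ge1. \tag{10}$$

*Part (a).* Take a non-polynomial $g\in\mathcal S$. Choose $L\in\{\lfloor k/2\rfloor-1,\lfloor k/2\rfloor\}$ so that $g$ has infinitely many nonzero coefficients with the parity of $L$. Then $F_0\ne0$ in $L^2$, and $(F_0)_{\le M}=0$ for $M=L-1\ge27$. Apply Lemma A.1 with $\varepsilon=\min(1/2,\|F_0\|/3)$. The claim follows because $M/20\ge(k-5)/40\ge k/50$.

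*Part (b).* Since (5) fails at $M$, there are $g\in\mathcal S_n$ and $\eta\in(0,1]$ such that, with $\varepsilon=\eta/M$,

$$a:=\|g_{\ge2n}\|\ge M\varepsilon,\qquad\|g_{[2n,M]}\|<\varepsilon^M\le a/2.$$

Hence $\|g_{>M}\|^2\ge3a^2/4$. Choose $L\in\{2n,2n+1\}$ with the parity that carries at least half of this mass. Then $F_0$ has width at most $k=6n^2\le M$, and $L^3\le M$. By (10),

$$\|F_0\|^2\ge2L\cdot3a^2/8\ge9\varepsilon^2.$$

Take $d=\lceil(8M/\varepsilon)^2\rceil$. Since $\varepsilon\le1/M\le1/27$, we have $d\le\varepsilon^{-6}$. The components of $F_0$ of degree less than $2n$ vanish, so

$$\|(F_0)_{\le M}\|\le2L\varepsilon^M\le k\,d^{-M/6}.$$

Lemma A.1 gives complexity at least $d^{M/20}$. This is at least $(dB/\varepsilon)^{M/60}$, because $dB/\varepsilon\le d^3$. ∎

### A.7 Proof of Theorem 4.7

1) The "if" part: apply Theorem 4.5 with $M=M^*(2k)$. This also gives the claim about running time.

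2) The "only if" part: suppose that $M^*(n)=\infty$. Then Theorem 4.6(b) applies at the fixed width $6n^2$ for arbitrarily large $M$, with $dB/\varepsilon\ge M^2$. No fixed polynomial in $d$, $B$ and $1/\varepsilon$ bounds these complexities. ∎

### A.8 Proof of Theorem 5.1

A bound on the number of sign changes is preserved under pointwise limits. By the mean value theorem, a differentiable function has at most one more sign change than its derivative.

Kalai, Moitra, and Valiant (2010) proved that a nonzero linear combination of $s$ univariate Gaussian densities with distinct variances has at most $2(s-1)$ real zeros. By perturbing the variances, any combination of $s$ Gaussian densities has at most $2(s-1)$ sign changes.

A polynomial of degree $e$ times a Gaussian is a combination of derivatives of that Gaussian of orders $0,\dots,e$. By finite differences, it is a pointwise limit of combinations of $e+1$ translates. Also, a polynomial $p_0$ is the limit of $p_0(t)e^{-\zeta t^2}$ as $\zeta\downarrow0$. Consequently, for polynomials $p_i$,

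$$p_0(t)+\sum_{i\ge1}p_i(t)e^{-(a_it+b_i)^2/2}\quad\text{has at most}\quad2\sum_{i\ge0}(\deg p_i+1)\ \text{ sign changes}. \tag{11}$$

In Cases 1–4, let $g\in\mathcal S_n$ and $\deg p<2n$. We bound the sign changes of $g-p$ and apply Theorem 4.4.

*Case 1.* Convolve $g-p$ with a centered Gaussian density and differentiate $\ell+1$ times. The result has the form (11). Its polynomial part has degree less than $2n$, and each of the at most $nJ$ knots contributes a term with $\deg p_i\le\ell$. The convolution therefore has at most $4n+2nJ(\ell+1)+\ell+1$ sign changes. As the variance tends to zero, it converges pointwise to a function that equals $g-p$ away from the knots.

*Case 2.* The second derivative of $g-p$ has the form (11), with at most $n$ Gaussian terms of degree at most 2. So $g-p$ has at most $10n+2$ sign changes.

*Case 3.* Each profile is a constant plus an affine function divided by $1+e^{a_rt+b_r}$, for suitable $a_r,b_r$. Multiply $g-p$ by the product of these $n$ positive denominators. We obtain $\sum_ip_i(t)e^{\lambda_it}$, with at most $2^n$ distinct real exponents and $\deg p_i<2n$. Unless it vanishes identically, such a function has fewer than $\sum_i(\deg p_i+1)\le2n2^n$ real zeros (Pólya and Szegő 1976, Part V).

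*Case 4.* For fixed $n$, the sets $\{g-p>0\}$ and $\{g-p<0\}$ belong to definable families, indexed by the parameters of $g$ and $p$. In an o-minimal structure, the members of a definable family have a uniformly bounded number of connected components (van den Dries 1998, Chapter 3). This bounds the sign changes. The listed examples are definable in the real exponential field, which is o-minimal (Wilkie 1996).

*Case 5.* The functions $g_{\ge2n}$, for $g\in\mathcal S_n$, span a finite-dimensional space. On this space, the projections onto degrees $[2n,M]$ have decreasing kernels with trivial intersection. One of these projections is therefore injective, so $\|g_{[2n,M_0]}\|\ge c\|g_{\ge2n}\|$ for some $M_0$ and $c>0$. Then (5) holds for every $M\ge\max(M_0,1/c)$.

*Case 6.* The profile $g(t)=t/2+\cos(at)/(2a)$ is monotone and 1-Lipschitz. As $a\to\infty$, we have $\|g_{\ge2}\|\sim1/(2\sqrt2\,a)$. On the other hand, $|\hat g(m)|\le a^{m-1}e^{-a^2/2}$ for $m\ge2$. Thus (5) fails for $n=1$ and every fixed $M$.

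The last column of the table follows from Theorem 4.5 in Cases 1–5, and from Theorem 4.6(b) in Case 6. ∎
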